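# Cramér's Expansion and the Komlós–Major–Tusnády Rate for Geometrically Contracting Time Series under a Cramér Condition on Partial Sums

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study partial sums $S_n$ of a centered, real-valued stationary process with geometrically decaying functional dependence and positive long-run variance. We assume that $\sup_n n^{-1}\log \mathbb E e^{t|S_n|}<\infty$ for some $t>0$, which is automatic for bounded processes. We prove that $\log\mathbb E e^{zS_n}$ is analytic on a fixed complex disc, where it is affine in $n$ up to a geometrically small error. From this we derive Cramér's tail expansion up to $c\sqrt n$ standard deviations, and an almost sure Brownian approximation with error $O(\log n)$. For bounded processes this error is optimal and improves the known order $(\log n)^2$. The condition on $S_n$ is necessary both for the analytic expansion and for the finite-sample form of the approximation. As an application, under three moments, geometric dependence and nondegenerate long-run variances, suitably tuned Huber estimators have asymptotically normal tail probabilities, in the relative sense, up to $o(n^{1/6})$ standard errors.

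*Key words and phrases:* Cramér's expansion, cumulants, functional dependence measure, geometric moment contraction, Huber estimation, strong approximation.

## 1. Introduction

Robust estimators for heavy-tailed data are analyzed through sums of bounded scores, and in high dimensions the far tails of these sums determine the error. For independent data, three classical results describe such sums with increasing precision. Bernstein's inequality bounds the tail. The expansion of Cramér (1938) evaluates it with a small relative error. The theorem of Komlós, Major and Tusnády (1975, 1976), abbreviated KMT, replaces the whole path by a Brownian motion with error $O(\log n)$.

Zhang (2021) developed Huber estimation for time series under geometric moment contraction (GMC; Wu and Shao (2004), Wu (2005)). The main tool there is a Bernstein-type inequality for bounded processes that loses a factor $(\log n)^2$. This leaves open how much of the classical theory is really lost to dependence. We consider processes
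$$X_i=h(\ldots,\varepsilon_{i-1},\varepsilon_i,\varepsilon_{i+1},\ldots),\qquad \mathbb EX_i=0,\qquad S_n=X_1+\cdots+X_n,\tag{1.1}$$
where the $\varepsilon_i$ are independent and identically distributed (i.i.d.) elements of a Polish space and $h$ is real-valued. Causal processes are a special case.

The usual route to sharp results is a spectral gap (Hennion and Hervé (2001)) or regeneration. By regeneration, Merlevède and Rio (2015) obtained the KMT rate for bounded functionals of geometrically ergodic Harris chains. GMC assumes neither structure, and it covers processes that are not strongly mixing (Andrews (1984)).

Under functional dependence, Berkes, Liu and Wu (2014) obtained the error $o(n^{1/q})$ with $q>2$ moments. Powers of $\log n$ were obtained by Cuny et al. (2020) for quickly mixing maps and by Cuny, Dedecker and Merlevède (2024) under coupling conditions. To our knowledge, the best order known for bounded GMC processes is $(\log n)^2$. Cramér-type moderate deviations under weak dependence were studied by Chen et al. (2016) and Jirak (2026). Our tail expansion may overlap with the latter for moderate deviations; its point is the range $c\sqrt n$.

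We show that, for GMC processes with positive long-run variance, the classical orders are recovered under the condition
$$\sup_{n\ge1}\,n^{-1}\log\mathbb E e^{t|S_n|}<\infty\quad\text{for some }t>0.\tag{1.2}$$
For i.i.d. data this is Cramér's condition. It holds for every bounded process, and hence under the hypotheses of Zhang's inequality.

Section 2 gives the expansion of the moment generating function. Section 3 gives Cramér's expansion, the strong approximation, and the necessity of (1.2). Section 4 treats Huber estimators. Proofs are in the Supplementary Material that follows.

We write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$, $S(a,b]=\sum_{a<i\le b}X_i$ and $\varepsilon_I=(\varepsilon_i)_{i\in I}$. The standard normal distribution function is $\Phi$, and $\mathrm i=\sqrt{-1}$. Positive constants $c,C$ may change from line to line.

## 2. The Moment Generating Function under Dependence

Let $X_{i,\{0\}}$ be $X_i$ with $\varepsilon_0$ replaced by an independent copy, and put $\delta_{i,q}=\|X_i-X_{i,\{0\}}\|_q$. We say that GMC holds if $X_0\in L^2$ and $\delta_{i,2}=O(\rho^{|i|})$ for some $\rho\in(0,1)$. The long-run variance is $\sigma^2=\lim_n \operatorname{Var}(S_n)/n$.

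**Assumption 1.** For some $M,D>0$ and $\rho\in(0,1)$, one of the following holds.

(a) $|X_i|\le M$ and $\delta_{i,2}\le D\rho^{|i|}$ for all $i$.

(b) $\mathbb E e^{|S_n|/M}\le e^n$ for all $n\ge1$, and $\delta_{i,4}\le D\rho^{|i|}$ for all $i$.

We put $K=\max(M,D)$.

Part (a) covers Theorem 1 of Zhang (2021), with $D$ the dependence-adjusted moment. GMC and (1.2) together imply part (b) for suitable constants, by Jensen's inequality and the bound $\delta_{i,4}\le\delta_{i,2}^{1/3}(2\|X_0\|_8)^{2/3}$.

**Theorem 1.** *Let Assumption 1 hold. There are $r,C>0$ and $\gamma\in(0,1)$, depending only on $\rho$, and functions $\Lambda,A,e_n$ analytic on $|z|\le r/K$, such that for all $n\ge1$,*
$$\mathbb E e^{zS_n}=\exp\{n\Lambda(z)+A(z)+e_n(z)\},\tag{2.1}$$
$$|\Lambda(z)|+|A(z)|\le CD^2|z|^2,\qquad |e_n(z)|\le CD^2|z|^2\gamma^n.$$
*Moreover, $\Lambda''(0)=\sigma^2$. If Assumption 1(a) holds and $\delta_{i,3}\le D\rho^{|i|}$ for all $i$, then on the same disc*
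$$|\Lambda(z)-\sigma^2z^2/2|\le CD^3|z|^3.\tag{2.2}$$

**Remark 1.** Formula (2.1) is what analytic perturbation of an operator with a spectral gap would give. By Cauchy's estimate, the cumulants satisfy
$$|\operatorname{cum}_j(S_n)|\le Cj!\,(CK)^{j-2}nD^2,\qquad j\ge2.\tag{2.3}$$
This is the order found for independent summands; see Saulis and Statulevičius (1991). Real $z$ gives $\mathbb P(S_n\ge x)\le\exp\{-cx^2/(nD^2+Kx)\}$, with no logarithmic factor. The results of Section 3 require complex $z$.

**Example 1.** Each of the following satisfies Assumption 1 after centering.

(i) A bounded Lipschitz function of a GMC process, such as a Huber score.

(ii) A filter with $|h(x)-h(x')|\le C\sum_j\rho^{|j|}|x_j-x_j'|$ and real innovations having an exponential moment. Here $|S_n|\le Cn+\sum_kc_k|\varepsilon_k|$ with $0\le c_k\le C$ and $\sum_kc_k\le Cn$, which gives (1.2).

(iii) The sequence $f(2^i\xi\bmod1)$, with $f$ Hölder continuous and $\xi$ uniform on $[0,1]$. The innovations are the binary digits of $\xi$.

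## 3. Cramér's Expansion and Strong Approximation

In Theorems 2 and 3, constants depend only on $\rho$ and on an upper bound for $D/\sigma$. Let $\Lambda^*(y)=\sup_{|t|\le r/K}\{ty-\Lambda(t)\}$.

**Theorem 2.** *Let Assumption 1 hold with $\sigma>0$, and let $n\ge K^2/\sigma^2$. Uniformly for $0\le x\le c\sigma\sqrt n/K$,*
$$\frac{\mathbb P(S_n\ge x\sigma\sqrt n)}{1-\Phi(x)}=\exp\Big\{\frac{x^2}2-n\Lambda^*\Big(\frac{x\sigma}{\sqrt n}\Big)\Big\}\Big\{1+O\Big(\frac{(1+x)K}{\sigma\sqrt n}\Big)\Big\}.\tag{3.1}$$
*The same holds for the event $S_n>x\sigma\sqrt n$. Under the conditions of (2.2), the exponent is $O(x^3/\sqrt n)$.*

**Theorem 3.** *Let Assumption 1 hold with $\sigma>0$, and enlarge the probability space by an independent uniform variable.*

*(i) For every $n\ge2$ and $x\ge0$, there is a standard Brownian motion $B$ such that*
$$\mathbb P\Big(\max_{k\le n}|S_k-\sigma B(k)|>CK(\log n+x)\Big)\le e^{-x}.\tag{3.2}$$

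*(ii) There is a single standard Brownian motion $B$ such that, almost surely,*
$$\limsup_{n\to\infty}\frac{|S_n-\sigma B(n)|}{\log n}\le CK.$$

**Remark 2 (Sharpness of Theorem 3).** No bounded process with $\sigma>0$ admits the error $o(\log n)$, by an argument in the spirit of Bártfai (1966). Consider disjoint windows of length $\lceil a\log n\rceil$ in $[0,n]$. The largest increment of $\sigma B$ over them is $(1+o_{\mathbb P}(1))\sigma\sqrt{2a}\log n$, whereas those of $S$ are at most $M\lceil a\log n\rceil$. For small $a$, the gap is a positive multiple of $\log n$.

In one respect (3.2) is weaker than the i.i.d. theorem: our coupling depends on $x$ as well as on $n$.

**Corollary 1.** *Let (1.1) satisfy GMC with $\sigma>0$. The following are equivalent.*

*(a) Condition (1.2) holds.*

*(b) On some disc about zero, $\mathbb Ee^{zS_n}=\exp\{n\Lambda(z)+A(z)+O(\gamma^n)\}$ uniformly, with $\Lambda,A$ analytic and $\gamma<1$.*

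*(c) All moments are finite, and $|\operatorname{cum}_j(S_n)|\le C^jj!\,n$ for some $C$ and all $j,n$.*

*(d) Theorem 3(i) holds with some constant in place of $CK$.*

**Remark 3.** An exponential moment of $X_0$ cannot replace (1.2). Take independent random signs $s_i$ and lengths $L_i$ with $\mathbb P(L_i=l)=2^{-l}$ for $l\ge1$. Set $X_i=\sum_{j\ge0}s_{i-j}L_{i-j}\mathbf 1\{L_{i-j}>j\}$. Then GMC holds and $X_0$ has an exponential moment, but $\mathbb Ee^{tS_n}\ge2^{-n}\cosh(tn^2)$.

## 4. Tail Probabilities of Huber Estimators

Let $\mathbf x_i=\mathbf h(\varepsilon_i,\varepsilon_{i-1},\ldots)\in\mathbb R^p$. Its $j$th component has mean $\mu_j$, long-run variance $\sigma_j^2$ and dependence measures $\delta_{i,q,j}$. Put $\varphi_\kappa(u)=\max\{-\kappa,\min(u,\kappa)\}$, and let $\hat\mu_j$ be any solution $\theta$ of $\sum_{i\le n}\varphi_\kappa(\mathbf x_{ij}-\theta)=0$.

**Theorem 4.** *Suppose that all components have finite third moments, that $\delta_{i,3,j}\le D\rho^i$ for $i\ge0$, and that $\sigma_j\ge\sigma_0>0$. Take $\kappa=Dn^{1/3}$. Uniformly in $j$ and $0\le x\le cn^{1/6}$,*
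$$\frac{\mathbb P\{\pm\sqrt n(\hat\mu_j-\mu_j)>\sigma_jx\}}{1-\Phi(x)}=1+O\Big(\frac{1+x}{n^{1/6}}\Big),$$
*with constants depending only on $\rho$ and $D/\sigma_0$.*

**Remark 4.** For fixed $\alpha$, the intervals $\hat\mu_j\pm\sigma_jn^{-1/2}\Phi^{-1}(1-\alpha/(2p))$ therefore have simultaneous coverage at least $1-\alpha-o(1)$ when $\log p=o(n^{1/3})$. This treats the $\sigma_j$ as known; we do not address their estimation. Results of this type for independent data are due to Zhou et al. (2018).

## Supplementary Material: Proofs

In Sections S1–S3 we rescale so that $K=1$. Both parts of Assumption 1 then give $\mathbb Ee^{|S_n|}\le e^n$. Let $q=2$ under (a) and $q=4$ under (b). Revealing one innovation at a time shows that, for $I\subset I'\subset\mathbb Z$,
$$\|\mathbb E(X_i|\varepsilon_{I'})-\mathbb E(X_i|\varepsilon_I)\|_q\le D\sum_{j\in I'\setminus I}\rho^{|i-j|}.\tag{S.1}$$
In particular, $\|X_i\|_q\le CD$.

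### S1. Proof of Theorem 1

We derive a renewal equation, as Heinrich (1982) did for $m$-dependent sums. Its coefficients are bounded by a partial resummation of the kind introduced by Penrose (1967). The key observation is that the resummed terms telescope.

**Step 1. Interval decomposition.** Regard $1,\ldots,n$ as sites. Site $i$ carries $\varepsilon_i$. Site $1$ also carries all earlier innovations, and site $n$ all later ones. Let $H(a,b)$ be the conditional expectation of $X_a+\cdots+X_b$ given sites $a,\ldots,b$, with $H(a,b)=0$ for $a>b$. For $J=[a,b]$, put
$$U_J=H(a,b)-H(a+1,b)-H(a,b-1)+H(a+1,b-1).$$
This variable is centered and depends only on the sites in $J$. By telescoping, $H(a,b)=\sum_{J\subset[a,b]}U_J$, and $H(1,n)=S_n$.

Suppose $a<b$. If $i\ge(a+b)/2$, the contribution of $X_i$ to $U_J$ consists of at most two differences between conditioning with and without site $a$. By (S.1), its $L^q$ norm is at most $CD\rho^{i-a}$. The remaining $i$ are treated symmetrically. Hence, for all $J$ including singletons,
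$$\|U_J\|_q\le CD\rho^{|J|/2}.\tag{S.2}$$

**Step 2. Renewal equation.** For $|J|\ge2$, write $e^{zU_J}=1+f_J$ and expand:
$$e^{zS_n}=\prod_ie^{zU_{\{i\}}}\sum_{\mathcal J}\prod_{J\in\mathcal J}f_J.$$
Say that a family of intervals *spans* a segment if every pair of adjacent sites of the segment lies in a member. Cutting at the uncovered pairs splits each $\mathcal J$ into families that span consecutive segments. Different segments are independent.

Define the weight of a segment $I$ as
$$\mathbb E\Big[\prod_{i\in I}e^{zU_{\{i\}}}\sum_{\mathcal J}\prod_{J\in\mathcal J}f_J\Big],$$
where the sum is over spanning families of subintervals of $I$. By stationarity, the weight depends only on $L=|I|$ and on whether $I$ contains neither end site, the left one, the right one, or both. Call these weights $W_L^\circ,W_L^-,W_L^+,W_L^\pm$, and set $W^\bullet(u)=\sum_{L\ge1}W_L^\bullet u^L$. As power series,
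$$\sum_{n\ge1}u^n\,\mathbb Ee^{zS_n}=W^\pm(u)+\frac{W^-(u)W^+(u)}{1-W^\circ(u)}.\tag{S.3}$$

**Step 3. Bounds on the weights.** Let $\tau=\rho^{-1/8}$ and $\zeta=D^2|z|^2$. We show that, for small $r$ and $|z|\le r$, all four types satisfy
$$|W_1^\bullet-1|+\sum_{L\ge2}\tau^L|W_L^\bullet|\le C\zeta.\tag{S.4}$$

Label the segment $[1,L]$, with $L\ge2$, and let $\mathcal J$ span it. Set $b_{-1}=0$ and $b_0=1$. While $b_{s-1}<L$, choose $J_s=[a_s,b_s]$ among the members with left endpoint at most $b_{s-1}$, taking the largest right endpoint and then the smallest left endpoint. This produces a *chain* $J_1,\ldots,J_k$ with
$$b_{s-2}<a_s\le b_{s-1}<b_s,\qquad b_k=L.$$

A family produces a given chain exactly when it contains the chain and each other member $[a,b]$ is of one of these kinds:

- $b_{s-2}<a\le a_s$ and $b<b_s$, for some $s$;
- $a_s<a\le b_{s-1}$ and $b\le b_s$, for some $s$;
- $a>b_{k-1}$.

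Summing over the presence or absence of these members restores their factors $e^{zU_J}$. Every singleton also falls in exactly one of these classes. For given $s$, the sum of $U_J$ over the first two classes, singletons included, telescopes to
$$V_s=H(b_{s-2}+1,b_s-1)-H(a_s+1,b_s-1)+H(a_s+1,b_s)-H(b_{s-1}+1,b_s).$$
The third class gives $H(b_{k-1}+1,L)$. We absorb it into $V_k$, where it cancels the last term. The chain therefore contributes
$$\mathbb E\prod_{s=1}^kf_{J_s}e^{zV_s},\qquad\text{where}\quad f_{J_s}e^{zV_s}=zU_{J_s}\int_0^1e^{z(V_s+tU_{J_s})}\,dt.\tag{S.5}$$

The $s$th factor depends only on the sites in $I_s=(b_{s-2},b_s]$. The variable $Y_s=|V_s|+|U_{J_s}|$ is at most a sum of eight terms $|H(a,b)|$ with $[a,b]\subset I_s$. Under (a), $Y_s\le8|I_s|$. Under (b), the inequalities of Hölder and Jensen give $\|e^{|z|Y_s}\|_4\le e^{8|z||I_s|}$ for $|z|\le1/32$. In both cases,
$$\|U_{J_s}e^{|z|Y_s}\|_2\le CD\rho^{|J_s|/2}e^{8|z||I_s|}.$$

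The $I_s$ with odd $s$ are disjoint, as are those with even $s$. Apply the Cauchy–Schwarz inequality to these two groups and use independence within each. Since $\sum_s|I_s|\le2L$, the contribution (S.5) has modulus at most
$$e^{16|z|L}\prod_sCD|z|\rho^{|J_s|/2}.$$

Take $r<1/32$ with $e^{16r}\le\tau$. Since $L\le\sum_s|J_s|$, this bound multiplied by $\tau^L$ is at most $\prod_sCD|z|\rho^{|J_s|/4}$. The interval $J_s$ contains $b_{s-1}$, so there are at most $l$ choices for it of length $l$. Thus the chains with $k$ members, over all $L$, contribute at most $(CD|z|)^k$ to (S.4). The sum over $k\ge2$ is $O(\zeta)$ for small $r$.

For $k=1$, we may subtract $1$ from the exponential in the integral in (S.5), because $\mathbb EU_{J_1}=0$. This gives the bound
$$|z|^2\|Y_1\|_2\|U_{J_1}e^{|z|Y_1}\|_2\le C\zeta L\rho^{L/2}e^{8|z|L},$$
which is summable against $\tau^L$. The same argument with $V_1=0$ bounds $W_1^\bullet-1$. This proves (S.4). The bounds also show that the series are analytic in $z$.

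**Step 4. The dominant pole.** By (S.4), $W^\bullet(u)=u+O(\zeta)$ on $|u|\le\tau$. For small $r$, Rouché's theorem shows that $1-W^\circ$ has exactly one zero $u_z$ in this disc. It is simple, analytic in $z$, and equal to $1+O(\zeta)$. Define
$$\Lambda(z)=-\log u_z,\qquad A(z)=\log\frac{W^-(u_z)W^+(u_z)}{u_z\,(W^\circ)'(u_z)}.$$
Both are $O(\zeta)$, by Cauchy's estimate.

On $|u|=\tau$, the right side of (S.3) equals $u/(1-u)+O(\zeta)$. The integral of $u^{-n}/(1-u)$ over this circle vanishes for $n\ge1$. The residue theorem therefore gives
$$\mathbb Ee^{zS_n}=e^{n\Lambda(z)+A(z)}+O(\zeta\tau^{-n}).$$
Decreasing $r$ so that $|u_z|\le\tau^{1/2}$ and $\zeta$ is small gives (2.1) with $\gamma=\tau^{-1/2}$. Differentiating twice at zero gives $\Lambda''(0)=\sigma^2$.

**Step 5. Proof of (2.2).** Now (S.2) holds with $q=3$. Also $\|Y_s\|_3\le CDL$ and $Y_s\le8L$. Expand the exponentials in (S.5).

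For $k=1$, the contribution is a multiple of $z^2$ plus an error at most $|z|^3e^{8|z|L}\,\mathbb E[|U_{J_1}|Y_1^2]$. The same applies to $W_1^\circ-1$. For $k=2$, it is a multiple of $z^2$ plus an error at most $|z|^3e^{16|z|L}\,\mathbb E[|U_{J_1}U_{J_2}|(Y_1+Y_2)]$.

By Hölder's inequality and the counting in Step 3, these errors sum to $O(D^3|z|^3)$. So do all chains with $k\ge3$. Hence $W^\circ(1)-1=c_2z^2+O(D^3|z|^3)$ for some $c_2$. Finally,
$$1-u_z=W^\circ(u_z)-u_z=W^\circ(1)-1+O(\zeta^2).$$
Thus $\Lambda(z)=c_2z^2+O(D^3|z|^3)$, and necessarily $c_2=\sigma^2/2$. ∎

### S2. Proof of Theorem 2

We use the classical change of measure; compare Hwang (1996). Note that $\sigma\le CD\le C$. Put $\Psi=\Lambda/\sigma^2$, which is real and convex on $[-r,r]$, being a limit of convex functions. Choose $\theta_0\le r/4$ so that $|\Psi''-1|\le1/2$ on $|z|\le2\theta_0$. Taylor's formula gives
$$\operatorname{Re}\Psi(t+\mathrm i\theta)\le\Psi(t)-\theta^2/4\qquad\text{for real }|t|,|\theta|\le\theta_0.\tag{S.6}$$
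For $|y|\le\theta_0/4$, let $t_y$ solve $\Psi'(t_y)=y$, and put $\Psi^*(y)=yt_y-\Psi(t_y)$. Then
$$|t_y|\le2|y|,\qquad t_y=y+O(y^2),\qquad y^2/3\le\Psi^*(y)\le y^2,\qquad(\Psi^*)''(y)=1+O(|y|).$$

Let $v=n\sigma^2$, $y=x/\sqrt v$ and $t=t_y$. Let $\mathbb Q$ have density $e^{tS_n}/\mathbb Ee^{tS_n}$, and put $Y=(S_n-vy)/\sqrt{v\Psi''(t)}$. By (2.1), the characteristic function of $Y$ under $\mathbb Q$ is
$$\exp\{-u^2/2+O((|u|+|u|^3)/\sqrt v)\},\qquad|u|\le c\sqrt v.$$
Esseen's smoothing inequality shows that its distribution function is within $C/\sqrt v$ of $\Phi$.

Put $x'=t\sqrt{v\Psi''(t)}=x(1+O(y))$ and $m(x)=e^{x^2/2}(1-\Phi(x))$. Then
$$\mathbb P(S_n\ge vy)=e^{-v\Psi^*(y)+O(y^2)}\,\mathbb E_{\mathbb Q}[e^{-x'Y};Y\ge0]=e^{-v\Psi^*(y)+O(y^2)}\{m(x')+O(v^{-1/2})\}.$$
The same holds for the strict inequality. Now (3.1) follows from $m(x)\ge c/(1+x)$, $|(\log m)'(x)|\le C/(1+x)$ and $v\Psi^*(y)=n\Lambda^*(x\sigma/\sqrt n)$.

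Under (2.2), evaluating $ty-\Psi(t)$ at $t=t_y$ and at $t=y$ gives $\Psi^*(y)=y^2/2+O(D^3|y|^3/\sigma^2)$. This proves the last claim. ∎

### S3. Proof of Theorem 3

The proof has two stages. We first replace the process by i.i.d. smooth blocks, and then apply the dyadic construction of KMT to them.

Smoothing by noise, so that only small frequencies matter, goes back to Berkes and Philipp (1979) and Gouëzel (2010). Here the noise is added only once. It is handed from each block to the next along with the rest of the sum, so the errors telescope instead of accumulating.

**Lemma 1.** *For $k\ge0$, let $\phi_n(\theta)=\mathbb E\{e^{\mathrm i\theta S(-n,k]}\mid\varepsilon_{[0,\infty)}\}$. For real $|\theta|\le r$ and $N\ge1$, uniformly in $k$,*
$$\mathbb E|\phi_{2N}(\theta)-e^{N\Lambda(\mathrm i\theta)}\phi_N(\theta)|\le C\tau^{-N}.$$

*Proof.* Let $F$ be a complex function of $\varepsilon_{[0,\infty)}$ with $|F|\le1$. Repeat Section S1 with $z=\mathrm i\theta$ on the sites $-n+1,\ldots,0$. Attach to the last site the summand $X_0+\cdots+X_k$ and the factor $F$. Only the weights $W^+$ and $W^\pm$ change.

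Bound (S.2) persists for $|J|\ge2$, since an added $X_i$ contributes at most $CD\rho^{i-a}$ to the norm of $U_{[a,0]}$. All exponentials have modulus one, so (S.5) is bounded by $\prod_s|\theta|\,\|U_{J_s}\|_2$. Hence the new weights satisfy $\sum_L\tau^L|W_L|\le C$.

The residue theorem gives $\mathbb E[F\phi_n(\theta)]=a_Fe^{n\Lambda(\mathrm i\theta)}+O(\tau^{-n})$, with $a_F$ independent of $n$. By (2.1), $|e^{\Lambda(\mathrm i\theta)}|\le1$. Eliminate $a_F$ between $n=N$ and $n=2N$, and take the supremum over $F$. ∎

**Lemma 2.** *Let $I$ be an interval of integers, possibly infinite, and let $(a,b]\subset I$. For integers $m\ge1$,*
$$\mathbb P\{|S(a,b]-\mathbb E(S(a,b]\mid\varepsilon_I)|>9m\}\le Ce^{-cm}.$$

*Proof.* The indices within distance $m$ of the complement of $I$ form at most two intervals of length at most $m$. The sum over each, and its conditional expectation, exceed $2m$ in modulus with probability at most $e^{-m}$ each. By (S.1), the rest of the difference has $L^2$ norm at most $C\rho^m$. ∎

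Next we construct the block laws. Fix a small $y_0\le\theta_0/4$, specified in the proof of Lemma 4, and define
$$g_w(x)=\frac1{2\pi}\int_{-\theta_0}^{\theta_0}e^{w\Psi(\mathrm i\theta)-\mathrm i\theta x}\,d\theta.$$

**Lemma 3.** *For $w\ge C$, the function $g_w$ is positive on $|x|\le y_0w$, and there*
$$g_w(x)=(2\pi w)^{-1/2}\exp\{-w\Psi^*(x/w)+O(w^{-1/2}+|x|/w)\},\tag{S.7}$$
*with an implied constant independent of $y_0$. Let $p_w$ be the probability density proportional to $g_w\mathbf 1\{|x|\le y_0w\}$, and $\hat p_w$ its characteristic function. Then*
$$\sup_{|\theta|\le\theta_0}|\hat p_w(\theta)-e^{w\Psi(\mathrm i\theta)}|+\|p_w*p_w-p_{2w}\|_{L^1}\le Ce^{-cw}.$$

*Proof.* The function $g_w$ is real by symmetry. Let $y=x/w$, and move the contour for $e^{w\Psi(z)-zx}$ to $\operatorname{Re}z=t_y$. By convexity, $\Psi(t)-ty\le0$ between $0$ and $t_y$. So by (S.6), the horizontal segments contribute $O(e^{-w\theta_0^2/4})$.

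On the vertical segment the integrand is
$$e^{-w\Psi^*(y)}\{e^{-w\Psi''(t_y)\theta^2/2}+O(w|\theta|^3e^{-w\theta^2/4})\}.$$
Since $\Psi^*(y)\le\theta_0^2/16$, integration gives (S.7).

For $|x|>y_0w$, move instead to $t_{\pm y_0}$, according to the sign of $x$. The same bounds apply with the extra factor $e^{-|\operatorname{Re}z|(|x|-y_0w)}$. Hence $|g_w(x)|\le Ce^{-cw}/(1+|x|-y_0w)$.

By Plancherel's theorem, the transform of $g_w\mathbf 1\{|x|\le y_0w\}$ is therefore within $Ce^{-cw}$ of $e^{w\Psi(\mathrm i\theta)}\mathbf 1\{|\theta|\le\theta_0\}$ in $L^2$. Both functions are $Cw$-Lipschitz on $[-\theta_0,\theta_0]$, so their difference there is uniformly $O(e^{-cw})$, with a smaller $c$. At $\theta=0$ this shows that the normalizing constant is $1+O(e^{-cw})$. This proves the first bound.

The $L^2$ estimate also gives $\|\hat p_w^2-\hat p_{2w}\|_{L^2}\le Ce^{-cw}$. Both $p_w*p_w$ and $p_{2w}$ are supported in $[-2y_0w,2y_0w]$, so the $L^1$ bound follows. ∎

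The next lemma is a quantile inequality of KMT type.

**Lemma 4.** *Let $Y$ have density in $y$ proportional to either*
$$p_w(y\sqrt w)\qquad\text{or}\qquad p_w\big((a+y)\sqrt{w/2}\big)\,p_w\big((a-y)\sqrt{w/2}\big),$$
*and put $a=0$ in the first case. Realize $Y$ as an increasing function of a standard normal $Z$. Whenever $1+|a|+|Z|\le c\sqrt w$,*
$$|Y-Z|\le Cw^{-1/2}(1+|a|+|Z|)^2.$$

*Proof.* For small $c$, the support is $[-y_*,y_*]$ with $y_0\sqrt w/2\le y_*\le2y_0\sqrt w$. Apply (S.7). In the second case, expand the two terms $\Psi^*$ about their midpoint, so that the linear terms cancel. The density is then proportional to $\Phi'(y)e^{\psi(y)}$, where
$$|\psi(y)|\le\Gamma(y):=\beta(y)(1+y^2),\qquad\beta(y)=C_0w^{-1/2}(1+|a|+|y|).$$
Here $C_0\ge1$ does not depend on $y_0$. We fix $y_0$, and then $c$, so small that $\beta\le1/16$ on the support.

Let $t\ge0$ with $1+|a|+t\le c\sqrt w$. Given $Z>t$, the overshoot $u=Z-t$ has density at most $C(1+t)e^{-tu-u^2/2}$. Put $\Omega=u+3tu+u^2$. For $t+u\le y_*$,
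$$\Gamma(t+u)-\Gamma(t)\le\beta(t+u)\Omega\le\min\{1/16,\beta(t)(1+u)\}\,\Omega.$$
The conditional mean of $(1+u)\Omega e^{\Omega/16}$ is bounded uniformly in $t$. Also $\mathbb P(Z>y_*\mid Z>t)\le Ce^{-c'w}\le C\beta(t)$. Therefore
$$e^{-\Gamma(t)}(1-C\beta(t))\le\mathbb E[e^{\psi(Z)};Z\le y_*\mid Z>t]\le e^{\Gamma(t)}(1+C\beta(t)).$$

The left tail is treated in the same way, and $t=0$ controls the normalizing constant. Thus $\mathbb P(\pm Y>t)=(1-\Phi(t))e^{O(\Gamma(t))}$.

The normal hazard rate at $s\ge-1$ is at least a constant times $1+|s|$. Hence this probability lies between $1-\Phi(t+\Delta)$ and $1-\Phi(t-\Delta)$, where $\Delta=C\beta(t)(1+t)\le(1+t)/2$ for small $c$. After decreasing $c$ once more, monotonicity gives $|Y|\le2|Z|+1$. Then $|Y-Z|\le C\beta(Y)(1+|Y|)$, as required. ∎

**Proof of Theorem 3(i).** Let $N=\lceil C_1(\log n+x)/\sigma^2\rceil$ and $v=N\sigma^2$, with $C_1$ large. Then $N\ge cv$ and $v\le C_1(\log n+x)+C$. It suffices to obtain an error $O(v)$ outside an event of probability $Cn^2e^{-cv}$, with constants independent of $C_1$.

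Theorem 1 and the Gaussian tail bound give
$$\mathbb P(|S_l|>Cv)+\mathbb P(|\sigma B(l)|>Cv)\le Ce^{-v},\qquad l\le N.\tag{S.8}$$
This settles the case $N>n$. Otherwise, it reduces the problem to the times $jN\le n$.

*Stage 1: independent blocks.* Let $G\sim\mathcal N(0,v)$ and $\eta\sim p_v$ be independent of each other and of the innovations. For $0\le jN\le n$, put
$$\mathbf e_j=\varepsilon_{[jN,\infty)},\qquad T_j=G+S((j-1)N,n].$$
Suppose $(j+1)N\le n$. Given $\mathbf e_{j+1}$, the variables $T_j$ and $T_{j+1}+\eta$ have densities. After a time shift, Fourier inversion bounds their uniform distance by
$$\int_{\mathbb R}e^{-v\theta^2/2}\,|\phi_{2N}(\theta)-\hat p_v(\theta)\phi_N(\theta)|\,d\theta.$$
This has expectation at most $Ce^{-cv}$, by Lemmas 1 and 3 for $|\theta|\le\theta_0$ and by the Gaussian factor elsewhere. Both variables lie in $[-Cn,Cn]$ outside an event of probability $Ce^{-cv}$. So the expected total variation distance between their conditional laws is at most $Cne^{-cv}$.

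Set $R_0=T_0$. Suppose that $(\mathbf e_j,R_j)$ has the law of $(\mathbf e_j,T_j)$ and is independent of $\eta_1,\ldots,\eta_j$. Apply conditional maximal coupling, using only $(\mathbf e_{j+1},R_j)$ and fresh randomness. It produces $(R_{j+1},\eta_{j+1})$ with
$$(\mathbf e_{j+1},R_{j+1},\eta_{j+1})\overset d=(\mathbf e_{j+1},T_{j+1},\eta),\qquad\mathbb P(R_j\ne R_{j+1}+\eta_{j+1})\le Cne^{-cv}.$$
The new triple is independent of $\eta_1,\ldots,\eta_j$, so the induction continues. The $\eta_j$ are thus exactly i.i.d. Outside an event of probability $Cn^2e^{-cv}$,
$$\eta_1+\cdots+\eta_j=R_0-R_j\qquad\text{for all }jN\le n.$$

Let $Q_j=\mathbb E(S(jN,n]\mid\mathbf e_j)$. Then $R_j-Q_j$ has the law of
$$G+S((j-1)N,jN]+\{S(jN,n]-Q_j\}.$$
By (S.8) and Lemma 2, both $R_j-Q_j$ and $S(jN,n]-Q_j$ are $O(v)$ outside an event of probability $Ce^{-cv}$. Since $S_{jN}=S(0,n]-S(jN,n]$, we conclude that
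$$\mathbb P\Big(\max_{jN\le n}|S_{jN}-\eta_1-\cdots-\eta_j|>Cv\Big)\le Cn^2e^{-cv}.\tag{S.9}$$

*Stage 2: dyadic construction.* Let $d$ be the least nonnegative integer with $2^dN\ge n$. Build a standard Brownian motion $\tilde B$ on $[0,2^dv]$ by midpoint displacement. This uses one standard normal variable for the total increment, and an independent one for splitting each dyadic interval.

We use the same variables to assign a sum to each dyadic interval of length at least $v$. The whole interval receives a sum with density $p_{2^dv}$, by quantile coupling. An interval of length $2w$ with sum $a\sqrt{2w}$ gives its two halves the sums $(a\pm Y)\sqrt{w/2}$. Here $Y$ is coupled to the normal variable $Z$ of that interval as in Lemma 4.

This splitting rule is the conditional law of two independent $p_w$ variables given their sum. Apply Lemma 3 level by level. The $2^d$ sums at the last level are then within $C2^de^{-cv}$ of an i.i.d. $p_v$ sample in total variation. We may therefore couple them to the $\eta_j$, with at most this probability of a mismatch.

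Let $E$ be the event that $\sum(1+Z^2)\le c_1v$ along every branch, where the sum runs over the $d+1$ normal variables of the branch. Since $\mathbb Ee^{(1+Z^2)/4}<2$, we have $\mathbb P(E^c)\le Cn^2e^{-c_1v/4}$.

For small $c_1$, Lemma 4 applies throughout each branch on $E$, and gives $|Y-Z|\le0.1(1+|a|+|Z|)$. Indeed, the normalized total satisfies $|a|\le2(1+|Z|)$. At each split, the new normalized sum $a'=(a\pm Y)/\sqrt2$ satisfies
$$|a'|\le0.8|a|+1+|Z|.$$
By induction $|a|\le5\sqrt{2c_1v}$, which keeps us in the range of the lemma because $w\ge v$. The same recursion gives $\sum a^2\le C\sum(1+Z^2)$ along the branch.

Now compare the cumulative assigned sums with $\tilde B$. The error at a midpoint is the average of the errors at the two endpoints, plus $(Y-Z)\sqrt{w/2}$. On $E$, the error at every multiple of $v$ is therefore at most a sum along a branch,
$$C\sum(1+|a|+|Z|)^2\le Cv.$$
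Put $B(t)=\tilde B(\sigma^2t)/\sigma$, continued independently beyond this range. Together with (S.8) and (S.9), this proves (3.2) for large $C_1$. ∎

**Proof of Theorem 3(ii).** Let $n_{-1}=0$, and for $j\ge0$ let $n_j=2^{2^j}$ and $I_j=(n_{j-1},n_j]$. By Lemma 2, the partial sums over $I_j$ are uniformly within $C\log n_j$ of their conditional expectations given $\varepsilon_{I_j}$, outside an event of probability $C/n_j$. By part (i), these conditional expectations can be coupled to a Brownian path $\sigma B_j$ with error and probability bounds of the same orders.

Draw each $B_j$ from its conditional law given $\varepsilon_{I_j}$, using independent randomization. The $B_j$ are independent, so their concatenation is a Brownian motion. By the Borel–Cantelli lemma, the error accumulated over $I_j$ is at most $C\log n_j$ for all large $j$. Finally, $\sum_{l\le j}\log n_l\le4\log n$ for $n\in I_j$ and $j\ge1$. ∎

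### S4. Proof of Corollary 1

Condition (a) implies Assumption 1(b). It therefore implies (b), (c) and (d), by Theorem 1, (2.3) and Theorem 3.

Conversely, (b) implies (a) because $e^{t|S_n|}\le2\cosh(tS_n)$. Under (c), the cumulant series converges on a fixed disc and is $O(n)$ there. Its exponential is the moment series, so $\mathbb E\cosh(tS_n)\le e^{Cn}$ for small $t$. Under (d), the Gaussian tail bound gives $\mathbb P\{|S_n|>C(n+x)\}\le3e^{-x}$ for all $x\ge0$. Either conclusion yields (a). ∎

### S5. Proof of Theorem 4

Fix $j$ and rescale so that $D=1$. Write $X_i=\mathbf x_{ij}-\mu_j$ and $\sigma=\sigma_j$. It suffices to treat the upper tail and large $n$. Put $\theta=\sigma x/\sqrt n$ and $Y_i=\varphi_\kappa(X_i-\theta)$. The estimating function is nonincreasing, so
$$\Big\{\sum_{i\le n}Y_i>0\Big\}\subset\{\hat\mu_j-\mu_j>\theta\}\subset\Big\{\sum_{i\le n}Y_i\ge0\Big\}.$$

Write $Y_i=X_i-\theta-g(X_i)$, where $g$ is 1-Lipschitz and vanishes on $[-\kappa/2,\kappa/2]$. Then $|\mathbb Eg(X_0)|\le C\kappa^{-2}$. By Hölder's inequality, the $L^{3/2}$ dependence measure of $g(X_i)$ is at most
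$$\delta_{i,3}\{2\mathbb P(|X_0|>\kappa/2)\}^{1/3}\le C\rho^i/\kappa.$$

For causal processes $(V_i)$ and $(V_i')$, decomposition into martingale differences and Hölder's inequality give
$$\sum_k|\operatorname{Cov}(V_0,V_k')|\le\Big(\sum_i\delta^V_{i,3}\Big)\Big(\sum_i\delta^{V'}_{i,3/2}\Big).$$
Taking $V_i=X_i+Y_i$ and $V_i'=g(X_i)$ shows that $(Y_i)$ has long-run variance $\sigma_Y^2=\sigma^2+O(1/\kappa)$.

The standardized threshold for $\sum_i(Y_i-\mathbb EY_i)$ is therefore
$$x'=\sqrt n\{\theta+\mathbb Eg(X_0)\}/\sigma_Y=x+O(n^{-1/6}).$$
The process $Y_i-\mathbb EY_i$ satisfies the conditions of (2.2) with $K=2n^{1/3}$. By Theorem 2, both bounding events have probability
$$(1-\Phi(x'))\,e^{O(|x'|^3/\sqrt n)}\{1+O((1+x)n^{-1/6})\}.$$
If $x'<0$, then $|x'|=O(n^{-1/6})$, and this formula follows by applying Theorem 2 to the negated process. For $x\le cn^{1/6}$, the expression equals $(1-\Phi(x))\{1+O((1+x)n^{-1/6})\}$. ∎
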